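\documentclass{article}
\usepackage{fullpage,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pdata}{P_{\mathrm{data}}}
\newcommand{\Pout}{\hat P_0^{(N)}}
\newcommand{\eps}{\epsilon_{\mathrm{cm}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof Of Convergence For Consistency Models\\ With Multistep Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency models turn noise into data with one network evaluation, and refine the result by alternately adding noise and denoising. Chen, Zhang, Oertell and Sun (2025) bounded the Wasserstein error of this procedure, assuming only bounded data, bounded outputs and approximate self-consistency. In this paper, we give a simpler proof of their theorem. A run of the exact sampler is a run of the learned sampler with shifted Gaussian noise. The likelihood ratio of entire runs is therefore explicit, and one coupling finishes the argument. The proof takes less than a page. It needs no error recursion, no convergence lemma for the forward process, no data-processing inequality and no Wasserstein triangle inequality. It also gives a slightly stronger bound.
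\end{abstract}

\section{Introduction}
\label{sec:intro}

Diffusion models~\citep{song2021score} generate data through many small denoising steps. A consistency model~\citep{song2023consistency} replaces these steps by one learned map, trained to be nearly constant along trajectories of the probability flow ODE. Multistep sampling applies this map several times, with fresh noise in between.

\citet{chen2025convergence} proved a Wasserstein guarantee for multistep sampling that requires no Lipschitz condition. Three sources of error have to be controlled, and their proof has a separate device for each.

\paragraph{The starting distribution:} Sampling starts from a Gaussian instead of a marginal of the forward process. They handle this with a lemma that bounds the Kullback--Leibler (KL) divergence after noising by the Wasserstein distance before noising.

\paragraph{The intermediate steps:} The model is accurate under its training distribution, but is applied to its own noised outputs. They follow the KL divergence between the two distributions by a recursion, using the chain rule in both orders at each step.

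\paragraph{The final step:} The last denoising error is not smoothed by noise. They split it off with the Wasserstein triangle inequality. They bound the remainder by passing to total variation, then to KL divergence, and then applying the data-processing inequality.

\subsection{Our contributions}
\label{sec:contribution}

\paragraph{One likelihood ratio and one coupling.} We treat the first two errors as a single shift of the Gaussian noise, whose cost is found by expanding a square. We then couple the entire learned run with the entire exact run. The third error is simply the transport cost when the two runs agree. The intermediate distributions of the learned sampler never appear. The only inequalities we invoke are those of Minkowski and Pinsker. Both are also used in the original proof, and we include a short proof of the second.

\paragraph{A slightly stronger guarantee.} All constants are preserved, and the two error terms now add in squares.

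\begin{theorem}[informal, see Theorem~\ref{thm:main}]
Write the bound in Theorem~2 of \citet{chen2025convergence} as $a+b$, where $b$ is the error of the final step. Under the same assumptions, the sampling error is at most $\sqrt{a^2+b^2}$.
\end{theorem}

\subsection{Related work}
\label{sec:related}

The closest work is \citet{chen2025convergence}, whose proof is the only earlier one we know for this theorem. We keep several of its ideas: the comparison with a sampler that uses the true consistency function, the view of the initial Gaussian as a noised point mass, the use of Pinsker's inequality with bounded outputs, and the telescoping of the consistency loss. Estimates of the last kind go back to \citet{song2023consistency} and \citet{lyu2023convergence}.

Other analyses of multistep sampling make different assumptions. \citet{lyu2023convergence} and \citet{spagnoletti2026iterating} derive Wasserstein recursions from Lipschitz-type stability of the learned or the exact denoiser. Their bounds can be sharper when such stability holds, but do not recover the theorem considered here. \citet{jain2025multistep} compare learned and exact samplers in KL divergence, for a variant that takes jumps of restricted length between intermediate times.

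Our tools are standard, and our contribution is the shorter route through them. Comparing entire runs is how \citet{chen2023sampling} analyze diffusion samplers through Girsanov's theorem, and \citet{reeves2025information} give an elementary comparison in discrete time. Absorbing a discrepancy into the driving noise is the idea behind generalized couplings~\citep{butkovsky2020generalized}. Our last step adapts the maximal coupling argument that bounds Wasserstein distance by total variation~\citep[Theorem~6.15]{villani2009optimal}.

\section{Preliminaries}
\label{sec:prelim}

We use the setting of \citet{chen2025convergence}. The target is a distribution $\Pdata$ on $\RR^d$, the norm $\|\cdot\|$ is Euclidean, and all maps are measurable.

\paragraph{Forward process:} Fix a noise schedule $(\alpha_t,\sigma_t)_{t\in[0,T]}$ with $\alpha_0=1$, $\sigma_0=0$ and $\alpha_t,\sigma_t>0$ for $t>0$. Let $P_t$ be the law of $\alpha_t x+\sigma_t z$, where $x\sim\Pdata$ and $z\sim\Ncal(0,I)$ are independent. For $t>0$, let $p_t$ be its density.

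\paragraph{Consistency models:} The \emph{probability flow ODE} is
\[
\frac{\mathrm{d}x_t}{\mathrm{d}t}=h(t)x_t-\frac12 g^2(t)\nabla\log p_t(x_t),
\qquad
h(t)=\frac{\mathrm{d}\log\alpha_t}{\mathrm{d}t},
\quad
g^2(t)=\frac{\mathrm{d}\sigma_t^2}{\mathrm{d}t}-2h(t)\sigma_t^2 .
\]
The true \emph{consistency function} $f(x,t)$ is the position at time $0$ of the trajectory that passes through $x$ at time $t$. From now on, $(x_t)_{t\in[0,T]}$ denotes the random trajectory with $x_T\sim P_T$. As in \citet{chen2025convergence}, it is part of the setting that this flow is defined down to time $0$ and has the marginals of the forward process. Thus
\begin{equation}
\label{eq:flow}
x_t\sim P_t
\quad\text{and}\quad
f(x_t,t)=x_0\sim\Pdata
\qquad\text{for all } t\in[0,T].
\end{equation}
We use nothing else about the ODE. An estimate $\hat f$ of $f$ is trained on the grid $\tau_i=i\,\Delta\tau$, $0\le i\le M$, where $\tau_M=T$.

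\paragraph{Multistep sampling:} Choose grid points $T=t_1>\dots>t_N>0$. The \emph{learned sampler} draws, with fresh noise at each step,
\begin{equation}
\label{eq:sampler}
\hat y_1\sim\Ncal(0,\sigma_{t_1}^2I),
\qquad
\hat y_j\sim\Ncal\big(\alpha_{t_j}\hat f(\hat y_{j-1},t_{j-1}),\,\sigma_{t_j}^2I\big)
\quad (2\le j\le N).
\end{equation}
It returns $\hat f(\hat y_N,t_N)$, whose law we denote by $\Pout$.

\paragraph{Performance metric:} The squared Wasserstein distance $W_2^2(P,Q)$ is the infimum of $\EE\|x-x'\|^2$ over all couplings of $x\sim P$ and $x'\sim Q$.

\section{Main results}
\label{sec:main}

The estimate is assumed to be nearly self-consistent, on average along the true flow.

\begin{assum}[Approximate self-consistency]
\label{assum:cm}
We have $\hat f(x,0)=x$ on the support of $\Pdata$, and
\[
\EE\big\|\hat f(x_{\tau_{i+1}},\tau_{i+1})-\hat f(x_{\tau_i},\tau_i)\big\|^2\le\eps^2
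\qquad (0\le i<M).
\]
\end{assum}

\begin{theorem}[$W_2$ error of multistep sampling]
\label{thm:main}
Let Assumption~\ref{assum:cm} hold. Suppose that the support of $\Pdata$ and the range of $\hat f(\cdot,t_N)$ lie in the ball $\{x:\|x\|\le R\}$. Set
\[
B:=\frac{\alpha_{t_1}^2}{4\sigma_{t_1}^2}R^2
+\sum_{j=2}^N\frac{\alpha_{t_j}^2}{4\sigma_{t_j}^2}\,t_{j-1}^2\frac{\eps^2}{\Delta\tau^2}.
\]
Then
\begin{equation}
\label{eq:main}
W_2^2\big(\Pout,\Pdata\big)\le 4R^2\sqrt B+\Big(t_N\frac{\eps}{\Delta\tau}\Big)^2 .
\end{equation}
In particular,
\begin{equation}
\label{eq:original}
W_2\big(\Pout,\Pdata\big)\le 2R\,B^{1/4}+t_N\frac{\eps}{\Delta\tau}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. Inequality~\eqref{eq:original} is exactly the conclusion of Theorem~2 of \citet{chen2025convergence}, for every noise schedule and every sampling schedule. The bound on $W_2$ from~\eqref{eq:main} is smaller by a factor of up to $\sqrt2$.

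Our hypotheses are implied by theirs. Their statement asks for both $\hat f(x,0)=x$ on $\RR^d$ and $\|\hat f\|\le R$ on $\RR^d\times[0,T]$, and these two conditions conflict at $t=0$. Theorem~\ref{thm:main} covers both natural readings: boundedness only for $t>0$, or the boundary condition only on the data.

\section{Technical overview}
\label{sec:overview}

We describe the three observations that shorten the proof.

\paragraph{Initialization is a denoising error:} Starting from $\Ncal(0,\sigma_{t_1}^2I)$ amounts to guessing $0$ for a data point and then adding noise. The guess is wrong by at most $R$. We count it as step $0$, so the first term of $B$ has the same form as the others and needs no separate lemma.

\paragraph{Denoising errors are shifts of the noise:} For a true denoised value $v$ and an estimate $\hat v$,
\[
\alpha v+\sigma z=\alpha\hat v+\sigma(z+u),
\qquad u=\frac{\alpha}{\sigma}(v-\hat v).
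\]
A path that the exact sampler produces from noises $z_j$ is thus produced by the learned sampler from noises $z_j+u_j$. Its log-likelihood ratio is $\frac12\sum_j(\|z_j+u_j\|^2-\|z_j\|^2)$. We average this over the exact run, in which every input to $\hat f$ has the training distribution. No distribution shift has to be tracked.

\paragraph{The runs are coupled once:} We make the two runs agree at all steps, with the largest possible probability. If they agree, their outputs differ by the last denoising error. If they do not, their outputs differ by at most $2R$. These cases are disjoint, which is why the errors in~\eqref{eq:main} add in squares.

\section{Conclusion}
\label{sec:conclusion}

The Wasserstein guarantee of \citet{chen2025convergence} follows from a telescoping sum, a Gaussian likelihood ratio and one coupling. Like the original argument, ours charges each early error in full. It would be interesting to know when later steps reduce these errors if the denoiser is not Lipschitz.

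\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

For $1\le j\le N$, write $f_j=f(\cdot,t_j)$, $\hat f_j=\hat f(\cdot,t_j)$ and $e_j=t_j\eps/\Delta\tau$. For the initial guess, set $f_0(x)=x$, $\hat f_0(x)=0$ and $e_0=R$.

Draw $y_0\sim\Pdata$ and $z_1,\dots,z_N\sim\Ncal(0,I)$ independently. Define the \emph{exact run} $y=(y_0,\dots,y_N)$ by
\begin{equation}
\label{eq:shift}
y_j:=\alpha_{t_j}f_{j-1}(y_{j-1})+\sigma_{t_j}z_j
=\alpha_{t_j}\hat f_{j-1}(y_{j-1})+\sigma_{t_j}(z_j+u_j),
\end{equation}
where $u_j:=(\alpha_{t_j}/\sigma_{t_j})(f_{j-1}-\hat f_{j-1})(y_{j-1})$. Noising takes $\Pdata$ to $P_{t_j}$, and $f_j$ takes it back by~\eqref{eq:flow}. Hence $y_j\sim P_{t_j}$ and $f_j(y_j)\sim\Pdata$ for $1\le j\le N$.

\paragraph{Denoising error:} We have
\begin{equation}
\label{eq:error}
\EE\|f_j(y_j)-\hat f_j(y_j)\|^2\le e_j^2\qquad(0\le j\le N).
\end{equation}
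For $j=0$ this is the support condition. For $j\ge1$, by~\eqref{eq:flow} and $\hat f(x_0,0)=x_0$, the vector $\hat f_j(y_j)-f_j(y_j)$ has the law of $\hat f(x_{t_j},t_j)-\hat f(x_0,0)$. This is the sum of the first $t_j/\Delta\tau$ increments in Assumption~\ref{assum:cm}. Each has $L^2$ norm at most $\eps$, so Minkowski's inequality gives~\eqref{eq:error}.

\paragraph{Likelihood ratio:} Add an independent, unused coordinate $\hat y_0\sim\Pdata$ to the learned run~\eqref{eq:sampler}, and write $\hat y=(\hat y_0,\dots,\hat y_N)$. Regard $z_j$ and $u_j$ as functions of the path through~\eqref{eq:shift}. Multiplying the Gaussian transition densities shows that $y$ and $\hat y$ have the respective densities
\[
p=c\exp\Big(-\frac12\sum_{j=1}^N\|z_j\|^2\Big),
\qquad
q=c\exp\Big(-\frac12\sum_{j=1}^N\|z_j+u_j\|^2\Big)
\]
with respect to $\mu:=\Pdata(\mathrm{d}y_0)\dd y_1\cdots\mathrm{d}y_N$, where $c=\prod_j(2\pi\sigma_{t_j}^2)^{-d/2}$. In the exact run, $z_j$ is centered and independent of $u_j$, which is square integrable by~\eqref{eq:error}. So $\EE\langle z_j,u_j\rangle=0$, and
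\[
\int p\log\frac pq\dd\mu
=\frac12\sum_{j=1}^N\EE\|u_j\|^2
\le\sum_{j=1}^N\frac{\alpha_{t_j}^2}{2\sigma_{t_j}^2}\,e_{j-1}^2
=2B .
\]
By Pinsker's inequality (Lemma~\ref{lem:pinsker}), $\delta:=1-\int\min(p,q)\dd\mu\le\sqrt B$.

\paragraph{Coupling:} Couple $y$ and $\hat y$ as follows. Put their common mass $m:=\min(p,q)$ on the diagonal $y=\hat y$. With the remaining probability $\delta$, if it is positive, draw them independently from the densities $(p-m)/\delta$ and $(q-m)/\delta$. The outputs $f_N(y_N)\sim\Pdata$ and $\hat f_N(\hat y_N)\sim\Pout$ both have norm at most $R$ almost surely. Therefore
\[
W_2^2\big(\Pout,\Pdata\big)
\le\int\|f_N(y_N)-\hat f_N(y_N)\|^2\,m\dd\mu+(2R)^2\delta
\le e_N^2+4R^2\sqrt B,
\]
where the last step uses $m\le p$ and~\eqref{eq:error}. This is~\eqref{eq:main}. Inequality~\eqref{eq:original} follows because $\sqrt{a^2+b^2}\le a+b$ for $a,b\ge0$. \qed

\section{Technical lemma}
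\label{sec:lemma}

For completeness we recall the classical proof of Pinsker's inequality; see \citet{kemperman1969optimum} and \citet[Lemma~2.5]{tsybakov2009introduction}.

\begin{lemma}[Pinsker's inequality]
\label{lem:pinsker}
Let $p,q$ be positive probability densities with respect to a measure $\mu$, and let $\delta=1-\int\min(p,q)\dd\mu$. Then $2\delta^2\le\int p\log(p/q)\dd\mu$.
\end{lemma}

\begin{proof}
The function $r-1-\log r-\frac{3(r-1)^2}{2(1+2r)}$ vanishes at $r=1$ and has derivative $\frac{(r-1)^3}{r(1+2r)^2}$, so it is nonnegative for $r>0$. Take $r=q/p$ and expectations under $p$, so that $\EE r=1$ and $\EE|r-1|=2\delta$. By the Cauchy--Schwarz inequality,
\[
4\delta^2
\le\EE\Big[\frac{2(1+2r)}{3}\Big]\,\EE\Big[\frac{3(r-1)^2}{2(1+2r)}\Big]
\le2\,\EE[r-1-\log r]
=2\int p\log\frac pq\dd\mu .\qedhere
\]
\end{proof}

\end{document}
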